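# The Least Favorable Score for Bootstrap-Calibrated Causal Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The abstention rule TRA-C orients a pair of variables only when a topological score is extreme under a fitted Gaussian copula, and its level guarantee assumes that the bootstrap is consistent for that score. We determine how far this guarantee extends to arbitrary scores. In every regular $d$-parameter model with an efficient estimator, we find the exact worst-case factor $C_d$ by which a plug-in bootstrap test exceeds its nominal level. It is the mass of the solution of an explicit Volterra equation, with $2<C_1<2.32$ and $C_d\sim\frac5{24}\sqrt{6\pi d}\,(4/3)^{d/2}$. With an estimator of efficiency $\eta<1$, the worst-case level at nominal level $\alpha$ is $\alpha^{\eta+o(1)}$. For TRA-C, the factor is exactly $C_1$ over rank scores, whereas scores that use the observed values can have level one, even if the bootstrap reproduces both marginal samples exactly.

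## 1 Introduction

A method for bivariate causal direction should abstain when a hidden common cause explains the data. El Bouchattaoui (2026) proposes such a rule, TRA-C. It computes Topological Residual Asymmetry (TRA), or its binned variant TRA-s, from minimum spanning trees (MSTs) of residual clouds. It then compares the magnitude of the score with simulations from a fitted Gaussian copula. Theorem 3.10 of that paper bounds the asymptotic probability of a false orientation by the nominal level $\alpha$, *provided that* the bootstrap law of the score approaches its true law. That hypothesis is not verified, and it is hard to verify for a score that combines regression, ranking, a spanning tree and a shrinking window.

We ask for the best guarantee that needs no hypothesis on the score. This leads to an extremal problem for the Gaussian kernel, which we solve in every dimension. The solution gives the smallest constant $C_d$ such that $C_d$ times the bootstrap $p$-value is asymptotically valid for all scores. It also describes the scores that approach this constant.

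We then test the limits of this guarantee. It depends on the estimator: TRA-C fits the copula by the normal-scores correlation, and with Spearman's coefficient no constant would suffice. It also depends on using ranks alone. Otherwise the false-orientation probability can tend to one, and removing the ties created by resampling does not help.

## 2 Related Work

Classical validity results restrict the statistic. Genest and Rémillard (2008), on whom TRA-C relies, treat goodness-of-fit statistics built from weakly convergent empirical processes. Robins, van der Vaart and Ventura (2000) analyze plug-in $p$-values for asymptotically normal statistics. We allow all measurable scores.

Over-rejection is known in particular problems (Loh, 1985; Loh and Zheng, 2009; Drton and Williams, 2011; Leeb and Pötscher, 2014), and Su (2026) studies bootstrap failure for the zeroth Betti curve. Like Beran (1997), Drton and Williams, and Tuvaandorj (2026), we pass to a Gaussian limit experiment. Those works study a given statistic in that experiment, while we maximize over the statistic.

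The closest published bound for arbitrary statistics is the factor $2$ for posterior predictive $p$-values (Meng, 1994; see also Rubin-Delanchy and Lawson, 2014). It averages over a prior. Our constant applies at a fixed parameter, and it already exceeds $2$ for $d=1$. To our knowledge, its value has not been determined for any $d$. Inflation can also be avoided by changing the calibration, through maximization over a confidence set (Berger and Boos, 1994) or approximate conditioning (Barber and Janson, 2022; Bhaduri et al., 2025).

Our proof uses the energy method of potential theory (Landkof, 1972) and a double count of ordered pairs like the one behind the jackknife+ (Barber et al., 2021). The copula results build on Klaassen and Wellner (1997) and Hoff, Niu and Wellner (2014).

## 3 Theoretical Setup

Appendix A lists the standard facts we use, and Appendix B contains the proofs.

**Plug-in calibration.** We observe an i.i.d. sample of size $n$ from $P_{\theta_0}$, in a null model $\{P_\theta\}$ indexed by an open subset of $\mathbb R^d$. A *score* $S_n$ is any measurable real function of the sample. Given an estimator $\widehat\theta_n$, the ideal and Monte Carlo $p$-values at a sample $x$ are
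$$
p_n(x)=P^{\otimes n}_{\widehat\theta_n(x)}\{S_n\ge S_n(x)\},\qquad
\widehat p_n=\frac{1+\sum_{j=1}^{B_n}\mathbf 1\{S_n^{*(j)}\ge S_n(x)\}}{B_n+1}.
$$
Here the $S_n^{*(j)}$ are scores of independent samples from the fitted law, and $B_n\to\infty$.

**Definition 3.1 (Worst-case level).** With the supremum taken over all sequences of scores,
$$
\mathcal L(\alpha):=\sup_{(S_n)}\ \limsup_{n\to\infty}\ \Pr\nolimits_{\theta_0}(\widehat p_n\le\alpha).
$$

**The extremal profile.** Put $a=d/2$ and
$$
F(x):=\sum_{k\ge0}\frac{x^k}{k!\,a(a+1)\cdots(a+k-1)}.
$$
If $|z|^2/2=u$, then $F(uv)$ is the average of $e^{z\cdot z'}$ over the sphere $|z'|^2/2=v$. For $d=1$, $F(x)=\cosh(2\sqrt x)$. Let $b$ be the continuous solution of
$$
1+\int_0^uF(uv)\,b(v)\,dv=e^u\quad(u\ge0),\tag{1}
$$
and define
$$
C_d:=1+\int_0^\infty b(v)\,dv .
$$

**Core intuition.** A score orders the possible samples. A sample is rejected when its own fitted law gives probability at most $\alpha$ to the samples ranked at least as high. The least favorable score ranks first a set of probability $\alpha$ on which the estimate is very close to $\theta_0$. Laws fitted farther away give this set less weight, which leaves room to reject more samples. Equation (1) describes moving outward while using all of that room. The main task is to show that no other ordering does better.

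**Assumption 3.2 (Model regularity).** The model is differentiable in quadratic mean at $\theta_0$, with nonsingular Fisher information. We choose coordinates in which the information is $I_d$, and write $Z_n$ for $n^{-1/2}$ times the sum of the likelihood scores.

**Assumption 3.3 (Estimator regularity).** Let $H_n=\sqrt n(\widehat\theta_n-\theta_0)$ and $V_n=H_n-Z_n$. Under $\theta_0$, $(Z_n,V_n)$ converges in law to $\mathcal N(0,I_d)\otimes\mathcal N(0,\Sigma)$. The *efficiency* is $\eta:=1/(1+\lambda_{\max}(\Sigma))$.

**Remarks.** Assumption 3.3 holds for every regular asymptotically linear estimator. Efficient estimators are those with $\eta=1$.

**Theorem 3.4 (Exact inflation factor).** *Under Assumptions 3.2–3.3 with $\eta=1$,*
$$
\sup_{0<\alpha<1}\frac{\mathcal L(\alpha)}{\alpha}=\lim_{\alpha\downarrow0}\frac{\mathcal L(\alpha)}{\alpha}=C_d .
$$
*The same holds if scores are restricted to nonnegative functions of $H_n$ with finitely many values. Moreover,*
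$$
2<C_1<2.32,\qquad C_d\sim\frac5{24}\sqrt{6\pi d}\,\Big(\frac43\Big)^{d/2}\quad(d\to\infty).
$$

A coarse quadrature of (1) gives $C_1\approx2.17$. We prove and use only the stated enclosure.

### 3.1 Inefficient estimators

An inefficient estimate can be far from $\theta_0$ while the likelihood still points to $\theta_0$. The fitted law rarely produces such samples, so a score can reject many of them.

**Theorem 3.5 (Efficiency is the level exponent).** *Under Assumptions 3.2–3.3, $\mathcal L(\alpha)=\alpha^{\eta+o(1)}$ as $\alpha\downarrow0$. In particular, $\mathcal L(\alpha)/\alpha$ is bounded if and only if the estimator is efficient.*

### 3.2 TRA-C: abstention without bootstrap consistency

The TRA-C null has a Gaussian copula with correlation $\rho_0\in(-1,1)$ and unknown continuous marginals. The estimator $\widehat\rho_n$ is the correlation of the normal scores $\Phi^{-1}(\mathrm{rank}/(n+1))$. A *rank score* depends only on the coordinatewise ranks. We calibrate it using the ranks of Gaussian samples with correlation $\widehat\rho_n$.

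**Theorem 3.6 (Rank scores).** *At every null law, every sequence of rank scores satisfies*
$$
\limsup_{n\to\infty}\Pr(\text{TRA-C reports a direction})\le C_1\alpha ,
$$
*and no smaller constant works for all $\alpha$. At $\rho_0=0$, the constant remains optimal among TRA-s scores computed on normal scores, with the window constant $\kappa$ selected from a finite list as a function of $\sqrt n\,\widehat\rho_n$.*

For example, nominal level $0.043$ guarantees asymptotic level $0.10$ for any regressors, windows and tuning rules applied to the ranks. Since ranking does not preserve additive noise, one may use the rank score to decide on abstention and the original score to choose the direction.

At $\rho_0=0$, inverting Spearman's coefficient has the classical efficiency $9/\pi^2$. With that estimator, Theorem 3.5 gives worst-case level $\alpha^{9/\pi^2+o(1)}$. Rank scores attain this exponent, because $Z_n=\sqrt n\,\widehat\rho_n+o_{\mathbb P}(1)$ (Appendix B.3).

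**Scores that use the observed values.** TRA-C maps its Gaussian draws through empirical quantile functions. This creates ties, so the number of distinct values is a score with asymptotic level one. A natural repair is *re-pairing*: in each coordinate, replace the $j$th smallest Gaussian draw by the $j$th smallest observation. Both marginal samples are then reproduced exactly.

**Theorem 3.7 (Re-pairing can have level one).** *At every null law with $\rho_0\ne0$, there are scores for which the re-pairing bootstrap gives $\widehat p_n\to0$ in probability. This holds whether it uses $\widehat\rho_n$ or the true $\rho_0$.*

**Conclusion.** Without bootstrap consistency, the best constant in the TRA-C guarantee is $C_1$ for rank scores, and no nontrivial guarantee holds for general scores. Like the original guarantee, these statements are pointwise in the null law. They do not decide whether the bootstrap is consistent for a particular untuned TRA score, and they leave the exact value of $\mathcal L(\alpha)$ at fixed $\alpha$ open.

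## Impact Statement

These results quantify how often a simulation-calibrated rule can make a false causal claim. The guarantee concerns the specified null model and offers no protection against other forms of confounding.

## References

- Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. *Math. Comp.* 28.
- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
- Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.
- Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* 49.
- Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.
- Bhaduri, R., Bhattacharyya, A., Barber, R. F., and Janson, L. (2025). Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv:2511.05281.
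- Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. AMS* 261.
- Drton, M. and Williams, B. (2011). Quantifying the failure of bootstrap likelihood ratio tests. *Biometrika* 98.
- El Bouchattaoui, M. (2026). Topological residual asymmetry for bivariate causal direction. arXiv:2602.00427.
- Genest, C. and Rémillard, B. (2008). Validity of the parametric bootstrap for goodness-of-fit testing in semiparametric models. *Ann. IHP Probab. Stat.* 44.
- Hoff, P. D., Niu, X., and Wellner, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli* 20.
- Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* 3.
- Landkof, N. S. (1972). *Foundations of Modern Potential Theory.* Springer.
- Leeb, H. and Pötscher, B. M. (2014). Testing in the presence of nuisance parameters: some comments on tests post-model-selection and random critical values. arXiv:1209.4543.
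- Loh, W.-Y. (1985). A new method for testing separate families of hypotheses. *JASA* 80.
- Loh, W.-Y. and Zheng, W. (2009). On bootstrap tests of hypotheses. *IMS Lecture Notes Monogr. Ser.* 57.
- Meng, X.-L. (1994). Posterior predictive p-values. *Ann. Statist.* 22.
- Robins, J. M., van der Vaart, A., and Ventura, V. (2000). Asymptotic distribution of P values in composite null models. *JASA* 95.
- Rubin-Delanchy, P. and Lawson, D. J. (2014). Posterior predictive p-values and the convex order. arXiv:1412.3442.
- Su, W. (2026). On the failure of bootstrapping the zeroth Betti curve. arXiv:2612.02066.
- Tuvaandorj, P. (2026). Bootstrap likelihood ratio tests: quotient geometry and conditional inference. arXiv:2611.37598.
- van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

## A Background

### A.1 Local asymptotic normality

Let $P_{n,h}$ be the law of the sample under $\theta_0+h/\sqrt n$. For $h_n\to h$, Assumption 3.2 gives
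$$
\log\frac{dP_{n,h_n}}{dP_{n,0}}=h\cdot Z_n-\frac{|h|^2}2+o_{\mathbb P}(1).
$$
The two sequences are mutually contiguous, and $Z_n$ converges to $\mathcal N(h,I_d)$ under $P_{n,h_n}$ (van der Vaart, 1998, Chapter 6 and Theorem 7.2). Contiguity makes the likelihood ratios uniformly integrable. A subsequence argument therefore gives, for each $R$,
$$
\sup_{|h|\le R}\ \sup_{A\subset\{|Z_n|\le R\}}\Big|P_{n,h}(A)-\mathbb E_{n,0}\big[\mathbf 1_Ae^{h\cdot Z_n-|h|^2/2}\big]\Big|\to0.\tag{2}
$$
These statements persist if $Z_n$ is changed by $o_{\mathbb P}(1)$.

Also, $\mathbb E(\widehat p_n-p_n)^2=O(1/B_n)$ uniformly over scores. We may thus work with $p_n$, at the cost of an arbitrarily small change in the threshold.

### A.2 The spherical kernel

The function $F$ satisfies $xF''+aF'=F$. The product formula for Bessel functions gives $F(x)=\prod_k(1+4x/j_k^2)$, where the $j_k$ are the positive zeros of $J_{a-1}$. Hence $F$ is log-concave and $xF'/F$ is increasing on $[0,\infty)$. Set
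$$
K(u,v)=F(uv),\qquad K_j=\partial_u^jK,\qquad\gamma(u)=\frac{K_1(u,u)}{K(u,u)} .
$$
Then $(\log K(u,u))'=2\gamma(u)$, and the two properties above give
$$
K_2/K_1\le K_1/K\le\gamma(u)\qquad(0<v\le u).\tag{3}
$$
Finally, $K(u,u)=\mathbb Ee^{2u\omega}$, where $\omega$ is one coordinate of a uniform point on the unit sphere. So $\gamma$ is a tilted mean of $\omega$, and it increases strictly from $0$ to the limit $1$.

## B Proofs

### B.1 Theorem 3.4

**Auxiliary lemmas.** Call a finite list of points $z_i\in\mathbb R^d$ and masses $m_i>0$ *admissible* if
$$
\sum_{j\le i}m_j\,e^{z_i\cdot z_j-|z_i|^2/2}\le1\quad\text{for every }i.\tag{4}
$$
Let $C$ be the supremum of $\sum_im_i$ over admissible lists. Write
$$
u_i=|z_i|^2/2,\qquad\nu=\delta_0+b(v)\,dv,\qquad\tau(v)=e^vK(v,v)^{-3/2}.
$$
Since $\tau'/\tau=1-3\gamma\to-2$, while $K$ and the $K_j$ are $e^{O(\sqrt v)}$ as $v\to\infty$ for bounded $u$, all integrals against $\tau$ below converge.

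**Lemma B.1 (Reduction).** *If $\eta=1$, then $\mathcal L(\alpha)\le C\alpha$. Also $\liminf_{\alpha\downarrow0}\mathcal L(\alpha)/\alpha\ge C$, using only nonnegative functions of $H_n$ with finitely many values.*

**Lemma B.2 (Profile).** *Equation (1) has a unique continuous solution, and it is positive. The function $D(u)=K(u,u)b(u)$ satisfies $D(0)=1$, $D\le e^u$ and $D'\ge(1-\gamma)e^u$. The ratio $\tau/b$ is nonincreasing.*

**Lemma B.3 (Energy bound).** *Let $\sigma\ge0$ with $\sigma/b$ nonincreasing, and set $G_\sigma(u)=\int_u^\infty K(u,v)\sigma(v)\,dv$. Every admissible list satisfies*
$$
\sum_im_iG_\sigma(u_i)\le\int_0^\infty e^v\sigma(v)\,dv=\int G_\sigma\,d\nu .
$$

**Lemma B.4 (Dual certificate).** *The function $G_\tau$ is nondecreasing. For each $T\ge0$ there is $\sigma>0$ such that $\sigma/\tau$ is nonincreasing and $G_\sigma(u)=G_\tau(\max\{u,T\})$.*

**Proof of Theorem 3.4.** By Lemma B.1, it suffices to show that $C=C_d$ and to estimate $C_d$.

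**Step 1 (construction: $C\ge C_d$).** Fix $y$, and lift $\nu|_{[0,y]}$ to a rotation-invariant measure on $\mathbb R^d$ through $u=|z|^2/2$. By (1), for each $z$ in this ball, the integral of $e^{z\cdot z'-|z|^2/2}$ over $|z'|\le|z|$ equals $1$.

Divide the punctured ball into thin shells, and each shell into small cells. Move the mass of each cell to one of its points. List the origin first, followed by the shells in increasing order. The kernel is uniformly continuous on the ball, and the largest shell mass tends to zero with the mesh. So the sums in (4) are uniformly at most $1+o(1)$. Rescaling gives $C\ge\nu([0,y])$. Now let $y\to\infty$.

**Step 2 (optimality: $C\le C_d$).** Take $\sigma$ from Lemma B.4. By Lemma B.2, $\sigma/b=(\sigma/\tau)(\tau/b)$ is nonincreasing. Since $G_\sigma\ge G_\tau(T)$, Lemma B.3 gives
$$
C\le\int\frac{G_\tau(\max\{u,T\})}{G_\tau(T)}\,d\nu(u).\tag{5}
$$
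The integrand tends to $1$ as $T\to\infty$. It is dominated by $G_\tau(u)/G_\tau(0)$, whose integral is $\int e^v\tau\big/\int\tau<\infty$. Hence $C\le\nu([0,\infty))=C_d<\infty$.

**Step 3 (one parameter).** Here $K(v,v)=\cosh2v$. The substitution $y=e^{-2v}$ gives $\int\tau=1$. So (5) with $T=0$ yields, in terms of the beta function,
$$
C_1\le\int_0^\infty\frac{e^{2v}\,dv}{\cosh^{3/2}2v}=1+\tfrac14\mathrm B(\tfrac14,\tfrac12)<2.32 .
$$
For the lower bound, use $D(u)\ge1+\int_0^ue^t(1-\tanh2t)\,dt$ and $\int_t^\infty du/\cosh2u=\arctan e^{-2t}$. With $y=e^{-t}$,
$$
C_1\ge1+\frac\pi4+\int_0^1\frac{2y^2\arctan(y^2)}{1+y^4}\,dy .
$$
Since $\arctan x\ge x-x^3/3$, the last integral is at least $\frac{38}{15}-\frac83\int_0^1\frac{dy}{1+y^4}$. This exceeds $0.22$, because $\int_0^1\frac{dy}{1+y^4}=\frac{\pi+2\log(1+\sqrt2)}{4\sqrt2}<0.867$. Thus $C_1>2$.

**Step 4 (many parameters).** Put $f(u)=e^u/K(u,u)$. Differentiating (1) gives $b=(1-Q)f$, where
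$$
Q(u)=\int\frac{K_1}{K}(u,v)\,\pi_u(dv),\qquad\pi_u(dv)=e^{-u}K(u,v)\mathbf 1_{[0,u]}(v)\,\nu(dv).
$$
By (1) and (3), $\pi_u$ is a probability measure and $0\le Q\le1$.

The density of $\omega$ is $(1+o(1))\sqrt{d/2\pi}\,(1-\omega^2)^{(d-3)/2}$. The function $\frac23\omega+\frac12\log(1-\omega^2)$ has its maximum at $\omega=1/2$, with second derivative $-20/9$. For $u=d/3+t\sqrt d$, Laplace's method gives, locally uniformly in $t$,
$$
f(u)\sim(4/3)^{(d-3)/2}\sqrt{20/9}\;e^{-9t^2/10},\qquad\gamma(u)\to\tfrac12 .
$$
Because $f$ is log-concave, the normalized functions of $t$ have a common exponential envelope. Therefore $\int f\sim\frac5{12}\sqrt{6\pi d}\,(4/3)^{d/2}$.

It remains to show that $Q(u)\to1/2$ for fixed $t$. For $v\le y\le u$, (3) gives $K(u,v)\le e^{(u-y)\gamma(u)}K(y,v)$. Hence $\pi_u([0,y])\le e^{-(u-y)(1-\gamma(u))}$, so $u-v$ is tight under $\pi_u$. The bounded quantity $K_1/K=\sqrt{v/u}\,\gamma(\sqrt{uv})$ then tends to $1/2$ in $\pi_u$-probability. Thus $C_d\sim\frac12\int f$. ∎

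#### B.1.1 Proof of lemmas

**Proof of Lemma B.1.**

*Upper bound.* Fix $R,\varepsilon>0$, and let $A=\{p_n\le\alpha+\varepsilon,\ |H_n|\le R\}$. Apply (2) with $H_n$ in place of $Z_n$. For all large $n$ and every $x\in A$,
$$
\int_A\mathbf 1\{S_n(x')\ge S_n(x)\}\,e^{H_n(x)\cdot H_n(x')-|H_n(x)|^2/2}\,dP_{n,0}(x')\le\alpha+2\varepsilon .
$$
Fix such an $n$, with $P_{n,0}(A)>0$. Draw $x_1,\dots,x_N$ independently from $P_{n,0}(\cdot\mid A)$, and give each the mass $P_{n,0}(A)/N$. The integrand is bounded. Apply Hoeffding's inequality conditionally on each $x_i$, and take a union bound. For large $N$, some realization has all $N$ empirical integrals, at $x=x_1,\dots,x_N$, at most $\alpha+3\varepsilon$.

Sort this realization by decreasing score, put $z_i=H_n(x_i)$, and divide the masses by $\alpha+3\varepsilon$. The resulting list is admissible, so $P_{n,0}(A)\le C(\alpha+3\varepsilon)$. Let $n\to\infty$, then $R\to\infty$ and $\varepsilon\downarrow0$.

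*Lower bound.* Take an admissible list of length $N$. Multiply its masses by $1-3\varepsilon$, and perturb its points to be distinct while keeping the sums in (4) below $1-2\varepsilon$. Let $E_i$ be the ball centered at $z_i$ with standard Gaussian measure $\alpha m_i$. These balls shrink to points as $\alpha\downarrow0$. For small $\alpha$ they are disjoint, and
$$
\sum_{j\le i}\mathcal N(h,I_d)(E_j)\le(1-\varepsilon)\alpha\qquad(h\in E_i).
$$
Set $S_n=N+1-i$ when $H_n\in E_i$, and $S_n=0$ otherwise. By Appendix A.1, $p_n\le(1-\varepsilon)\alpha+o(1)$ uniformly on $\{S_n>0\}$. The probability of this event tends to $\alpha\sum_im_i$. ∎

**Proof of Lemma B.2.** Equation (1) is equivalent to
$$
K(u,u)b(u)=e^u-\int_0^uK_1(u,v)b(v)\,dv .
$$
This Volterra equation of the second kind has a unique continuous solution, which is $C^1$, and $b(0)=1$. If $b\ge0$ on $[0,u]$, then (1) and (3) bound the integral by $\gamma(u)e^u<e^u$. So $b$ has no first zero, and $0<D\le e^u$.

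Differentiating and using (3) again,
$$
D'=e^u-\gamma D-\int_0^uK_2\,b\ \ge\ e^u-\gamma D-\gamma(e^u-D)=(1-\gamma)e^u .
$$
Hence $(\log(\tau/b))'=1-\gamma-D'/D\le0$. ∎

**Proof of Lemma B.3.** The equality follows from (1) and Tonelli's theorem. Every nonincreasing nonnegative function is, almost everywhere, a positive mixture of indicators $\mathbf 1_{[0,y]}$ with $y\le\infty$. By monotone convergence, it suffices to treat $\sigma=b\mathbf 1_{[0,y]}$ with $y<\infty$. Delete the points with $u_i>y$. This preserves admissibility and does not change the left side.

The kernel $k(z,z')=e^{-|z-z'|^2/2}$ is positive definite. Write $\langle\mu,\mu'\rangle=\iint k\,d\mu\,d\mu'$, with associated norm $\|\cdot\|$. Let $\mu=\sum_i\mu_i\delta_{z_i}$ with $\mu_i=m_ie^{u_i}$. Let $\mu^*$ be the rotation-invariant lift of $e^u\nu(du)$ restricted to $[0,y]$. Denote the total masses by $M$ and $M^*=1+\int e^v\sigma$.

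By (1), for $u=|z|^2/2\le y$,
$$
\int k(z,z')\,d\mu^*(z')=1+e^{-u}G_\sigma(u).
$$
Consequently,
$$
\langle\mu,\mu^*\rangle=M+\sum_im_iG_\sigma(u_i),\qquad\|\mu^*\|^2=2M^*-1.\tag{6}
$$
Let $U_i=\sum_{j\le i}\mu_jk(z_i,z_j)$. We have $U_i\le1$ by (4), and $U_i\le\sum_{j\le i}\mu_j$ because $k\le1$. Thus
$$
\|\mu\|^2=\sum_i2\int_0^{\mu_i}(U_i-t)\,dt\le2\int_0^M\min\{1,t\}\,dt=2M-1+(1-M)_+^2 .
$$
Also $\|\mu-\mu^*\|\ge(1-M)_+$, since $\|\mu^*\|\ge1$ and $\|\mu\|\le M$. It follows that
$$
2\langle\mu,\mu^*\rangle=\|\mu\|^2+\|\mu^*\|^2-\|\mu-\mu^*\|^2\le2M+2M^*-2 .
$$
Together with (6), this gives $\sum_im_iG_\sigma(u_i)\le M^*-1$. ∎

**Proof of Lemma B.4.**

**Step 1 (two Bessel bounds).** Put $L=F'/F''$ and $q=(d+1)/4$, so that $2q=a+\frac12\ge1$. We claim
$$
L(x)>q+\sqrt{x+q^2},\qquad3v(1-\gamma(v))\le a-1+2q.\tag{7}
$$
The first inequality is a form of a bound of Amos (1974), and we include a proof. The differential equation for $F$ gives $xF'''=(L-a-1)F''$, so $xL'=x-L(L-a-1)$. The function $L_0=q+\sqrt{x+q^2}$ satisfies $L_0(L_0-2q)=x$, and $L(0)=a+1>L_0(0)$. At a first point of contact we would have
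$$
L'=\frac1{2L_0-4q}>\frac1{2L_0-2q}=L_0',
$$
which is impossible.

For the second inequality, let $c=a-q\ge0$ and $s=\sqrt{v^2+q^2}$. At $x=v^2$ we have $F/F'=a+x/L\le c+s$. Therefore
$$
v(1-\gamma(v))\le v-\frac{v^2}{c+s}\le c+v-\frac{v^2}s=c+\frac{vq^2}{s(s+v)}\le c+\frac q3 ,
$$
using $s^2\ge2vq$ and $s\ge q$. Finally, $3c+q=a-1+2q$.

**Step 2 (a moment comparison).** For a function $\sigma$, write $P_j(u)=\int_u^\infty K_j(u,v)\sigma(v)\,dv$. We claim that
$$
P_2(u)<P_1(u)\quad\text{if }\sigma/\tau\text{ is positive and nonincreasing on }[u,\infty).\tag{8}
$$
Fix $u$, and for $v\ge u$ put $\Psi(v)=\frac12v(v-u)F''(uv)$. With $F''$ and $L$ evaluated at $uv$,
$$
\Psi'=\tfrac12F''\,[v+(v-u)(L-a)],\qquad K_1-K_2=F''\,(vL-v^2).
$$
The second bound in (7) gives $v(1-3\gamma(v))\le a-1+2q-2v$. Hence
$$
\frac2{F''}\Big[K_1-K_2-\Psi'-(1-3\gamma(v))\Psi\Big]\ge(u+v)L-2uv-u-2q(v-u).\tag{9}
$$
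Cauchy–Schwarz, applied to $(2\sqrt{uv},\,v-u)$ and $(\sqrt{uv},\,q)$, gives
$$
(u+v)\sqrt{uv+q^2}\ge2uv+q(v-u).
$$
By the first bound in (7), $(u+v)L>2uv+2qv$ for $v>u$. So the right side of (9) exceeds $(2q-1)u\ge0$.

We have shown that $(K_1-K_2)\tau>(\Psi\tau)'$ for $v>u$. Since $\Psi(u)=0$ and $\Psi\ge0$, it follows that $\int_u^y(K_1-K_2)\tau>0$ for all $y\in(u,\infty]$. Writing $\sigma/\tau$ as a positive mixture of indicators proves (8).

**Step 3 (the function $\tau$).** For $\sigma=\tau$, let $r(u)=P_1(u)/(K(u,u)\tau(u))>0$. Using $P_1'=P_2-\gamma K(u,u)\tau$ and (8),
$$
\frac{r'}r=\frac{P_2}{P_1}-1+\gamma-\frac\gamma r,\qquad\text{so}\qquad r'<\gamma\,(r-1).
$$
If $r(u_0)<1$, then $r$ decreases after $u_0$, with $r'\le\gamma\,(r(u_0)-1)$. It would eventually become negative. Thus $r\ge1$, and $G_\tau'=K(u,u)\tau\,(r-1)\ge0$.

**Step 4 (the certificate).** Set $\sigma=\tau$ on $[T,\infty)$. On $[0,T)$, define $\sigma$ by the backward Volterra equation
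$$
K(u,u)\sigma(u)=P_1(u).
$$
Its kernel is nonnegative and its forcing term is positive, so the solution is positive and $C^1$. On $[0,T)$ we have $G_\sigma'=P_1-K(u,u)\sigma=0$, which gives the stated formula for $G_\sigma$.

By Step 3, $\sigma(T-)=r(T)\tau(T)\ge\tau(T)$. Differentiating the Volterra equation gives
$$
(\log(\sigma/\tau))'=P_2/P_1-1\quad\text{on }[0,T).
$$
The continuous function $P_1-P_2$ is positive at $T$, by (8). If it had a largest zero $u<T$, then $\sigma/\tau$ would be nonincreasing on $[u,\infty)$, contradicting (8). So $\sigma/\tau$ is nonincreasing everywhere. ∎

### B.2 Theorem 3.5

Theorem 3.4 covers $\eta=1$. Assume that $\lambda=\lambda_{\max}(\Sigma)>0$. Implied constants depend only on $d$ and $\Sigma$.

**Step 1 (upper bound).** Put $R=\log(1/\alpha)$. For small $\alpha$, the event $\max\{|Z_n|,|V_n|\}>R$ has limiting probability at most $\alpha$. Cover the remaining values of $(Z_n,V_n)$ by $O(R^{4d})$ cubes of side $1/R$.

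Fix a cube with center $(z,v)$. Let $A$ be the event that $(Z_n,V_n)$ lies in it and $p_n\le2\alpha$. For $x,x'\in A$,
$$
H_n(x)\cdot Z_n(x')-\tfrac12|H_n(x)|^2=\tfrac12(|z|^2-|v|^2)+O(1).
$$
If $P_{n,0}(A)>0$, some $x\in A$ has $P_{n,0}(S_n\ge S_n(x)\mid A)\ge1/2$. Applying (2) at this $x$ gives
$$
\limsup_nP_{n,0}(A)=O(\alpha e^{|v|^2/2}).
$$
The Gaussian tail of the limit of $V_n$ gives the second bound $O(R^de^{-|v|^2/(2\lambda)})$. Take the geometric mean of the two bounds, with weights $\eta$ and $1-\eta=\lambda\eta$. The exponentials cancel. Summing over cubes gives $\mathcal L(\alpha)=O(\alpha^\eta R^{5d})$.

**Step 2 (lower bound).** Let $\xi$ be a unit eigenvector of $\Sigma$ for $\lambda$. Let $S_n$ be the indicator of
$$
E=\{|Z_n|\le1,\ |V_n-t\xi|\le1\}.
$$
For large fixed $t$, $\lim_nP_{n,0}(E)=e^{-t^2/(2\lambda)+O(t)}$. On $E$ we have $\big||H_n|-t\big|\le2$, so (2) gives
$$
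p_n\le e^{-t^2/2+O(t)}P_{n,0}(E)+o(1)=e^{-t^2/(2\lambda\eta)+O(t)}+o(1).
$$
Choose $t^2\sim2\lambda\eta\log(1/\alpha)$ so that the main term is at most $\alpha/2$. The test then rejects on $E$, whose limiting probability is $\alpha^{\eta+o(1)}$. ∎

### B.3 Theorem 3.6

**Step 1 (reduction to one parameter).** The law of the ranks depends only on $\rho$. We may therefore assume that the data and the bootstrap samples come from the family
$$
P_\theta=\mathcal N\left(0,\begin{pmatrix}\cosh\theta&\sinh\theta\\ \sinh\theta&\cosh\theta\end{pmatrix}\right),\qquad\rho=\tanh\theta .
$$
Let $(X,Y)$ be the standardized pair, and $\xi_\pm=(X\pm Y)/\sqrt{2(1\pm\rho)}$. The eigenvalues of the covariance are $e^{\pm\theta}$, so the likelihood score is $(\xi_+^2-\xi_-^2)/2$. It has variance one.

Klaassen and Wellner (1997) prove the following expansion, which also follows from Theorem 3.1 of Hoff, Niu and Wellner (2014):
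$$
\sqrt n(\widehat\rho_n-\rho)=n^{-1/2}\sum_i\Big[X_iY_i-\frac\rho2(X_i^2+Y_i^2)\Big]+o_{\mathbb P}(1).
$$
The summand equals $(1-\rho^2)(\xi_+^2-\xi_-^2)/2$. So $\widehat\theta_n=\operatorname{artanh}\widehat\rho_n$ is efficient. Functions of $H_n$ are rank scores, and Theorem 3.4 gives both the bound and its optimality. At $\rho_0=0$ we may parametrize by $\rho$ instead, so that $H_n=\sqrt n\,\widehat\rho_n$.

**Step 2 (TRA-s under independence).** Let $\rho_0=0$. Apply TRA-s to the normal scores, with $\ell=\lfloor n^{1/4}\rfloor$ bins and with the true regression functions, which are zero. The score $\widetilde\Delta(\kappa)$ is a forward term minus a reverse term.

The forward cloud is $\{(i,\pi(i))/(n+1)\}$ for a uniform permutation $\pi$. The forward term is the fraction of its MST edges longer than $tn^{-2/3}$, averaged over $t\in[\kappa,c_\beta\kappa]$, where $c_\beta>1$ is fixed.

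Call two points *close* if their distance is at most $tn^{-2/3}$. Counting lattice displacements, the expected number of close pairs is $(1+o(1))\frac\pi2t^2n^{2/3}$. The expected number of pairs of close pairs sharing a point is $O(n^{1/3})$. For disjoint index pairs, the probability that both are close is at most $1+O(1/n)$ times the product of their probabilities. So the number of close pairs has variance $O(n^{2/3})$.

Every close pair that meets no other close pair is an MST edge. These estimates are uniform in $t$, so $n^{1/3}$ times one minus the forward term converges in probability to $\frac\pi6(1+c_\beta+c_\beta^2)\kappa^2$.

The reverse cloud consists of $\ell$ bin means, each centered with variance $O(\ell/n)$, at horizontal spacing $O(1/\ell)$. Since $\ell^{10/3}/n\to0$, Chebyshev's inequality and a union bound make all these means $o_{\mathbb P}(\ell^{-2/3})$. With probability tending to one, every MST edge is then below the reverse window, which starts at $\kappa\ell^{-2/3}$. The reverse term vanishes on that event. Thus
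$$
n^{1/3}\big(1-|\widetilde\Delta(\kappa)|\big)\xrightarrow{\mathbb P}\tfrac\pi6(1+c_\beta+c_\beta^2)\,\kappa^2.\tag{10}
$$
By contiguity, (10) holds under $P_{n,h}$ uniformly over bounded $h$.

**Step 3 (tuning reproduces the extremal order).** Let $S_n\in\{0,\dots,N\}$ be a score from the proof of Lemma B.1. Select $\kappa=N+1-S_n$, both in the data and in each bootstrap sample. By (10), outside an event of vanishing probability, the values $|\widetilde\Delta(1)|>\dots>|\widetilde\Delta(N+1)|$ lie in disjoint deterministic intervals. A bootstrap sample with a smaller value of $S_n$ then has a smaller tuned score. So the tuned $p$-value is at most the $p$-value of $S_n$ plus $o_{\mathbb P}(1)$, and the lower bound carries over. ∎

### B.4 Theorem 3.7

Scores may incorporate the transforms $\Phi^{-1}\circ F_X$ and $\Phi^{-1}\circ F_Y$, so assume standard normal marginals. Write $\rho=\rho_0$ and $s=\sqrt{1-\rho^2}$. First let the Gaussian draws $(X_i',Y_i')$ have the true correlation, and let $(X_i^*,Y_i^*)$ be the re-paired sample. Write $\mathbb G\phi=n^{-1/2}\sum_i\phi(X_i,Y_i)$, and define $\mathbb G'$ and $\mathbb G^*$ likewise.

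**Step 1 (expansion).** Let $e_k$ be the orthonormal Hermite polynomials, so that $e_k'=\sqrt k\,e_{k-1}$ and $\mathbb E[e_k(X)\mid Y]=\rho^ke_k(Y)$. For $k\ge1$, define the centered polynomials
$$
\psi_k=e_{k-1}(x)\,\frac{y-\rho x}s,\qquad\chi_k=\frac{-\rho\,e_k(x)+\rho^{k-1}e_k(y)}{s\sqrt k},\qquad\phi_k=\psi_k-\chi_k .
$$
Then $\mathbb E[\partial_x\phi_k\mid X]=\mathbb E[\partial_y\phi_k\mid Y]=0$. We use this cancellation as Hoff, Niu and Wellner (2014) do for quadratic forms.

The expected squared quadratic Wasserstein distance between the standard normal law and its empirical measure is $O(\log\log n/n)$ (Bobkov and Ledoux, 2019). Hence $\sum_i(X_i^*-X_i')^2=O_{\mathbb P}(\log\log n)$, and likewise for $Y$. All sample values are uniformly $O_{\mathbb P}(\sqrt{\log n})$.

Expand $\phi_k(X_i^*,Y_i^*)$ about $(X_i',Y_i')$. The second-order remainders sum to $O_{\mathbb P}((\log n)^{O(1)})$. Given all the $X_j$ and $X_j'$, the terms $\partial_x\phi_k(X_i',Y_i')(X_i^*-X_i')$ are independent and centered, with total variance $O_{\mathbb P}((\log n)^{O(1)})$. The same argument applies to the $y$-derivative. Therefore $\mathbb G^*\phi_k=\mathbb G'\phi_k+o_{\mathbb P}(1)$.

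Re-pairing preserves sums of functions of a single coordinate. Thus, with $e_k$ acting on $x$,
$$
\mathbb G^*e_k=\mathbb Ge_k,\qquad\mathbb G^*\psi_k=\mathbb G'\phi_k+\mathbb G\chi_k+o_{\mathbb P}(1).\tag{11}
$$

**Step 2 (a separating statistic).** Define
$$
W_m=\frac1{\log m}\sum_{k=1}^m\frac{(\mathbb Ge_k)(\mathbb G\psi_k)}{\sqrt k}.
$$
The functions $e_k(x)$ and $\psi_k$, $k\ge1$, are jointly orthonormal. So as $n\to\infty$, $W_m$ converges in law to a centered variable with variance $O(1/\log m)$.

By (11), its bootstrap version $W_m^*$ converges in law to
$$
\frac1{\log m}\sum_{k=1}^m\Big[\frac{\xi_k\zeta_k}{\sqrt k}-\frac\rho s\,\frac{\xi_k^2}k+\frac{\rho^{k-1}\xi_k\xi_k'}{sk}\Big].
$$
Here the $\xi_k$ are independent standard normals, and each $\xi_k'$ is standard normal. The vector $(\zeta_k)$ is independent of these and has uniformly bounded second moments. As $m\to\infty$, the first part tends to $0$ in $L^2$, the second to $-\rho/s$ in $L^2$, and the third to $0$ in $L^1$. If $m_n\to\infty$ slowly enough, then
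$$
W_{m_n}\xrightarrow{\mathbb P}0,\qquad W_{m_n}^*\xrightarrow{\mathbb P}-\rho/s .
$$

**Step 3 (the score).** Let $S_n=\mathbf 1\{|W_{m_n}|\le|\rho|/(2s)\}$. Then $\Pr(S_n=1)\to1$, while $\Pr(S_n^*=1\mid\text{data})\to0$ in probability. This proves the claim when the true correlation is used.

Given the data, $\{S_n^*=1\}$ is an event about the ranks of the Gaussian draws. Since $\sqrt n(\widehat\rho_n-\rho)$ is tight, contiguity, uniformly over bounded local parameters, shows that its probability under $\widehat\rho_n$ also tends to zero in probability. Hence $\widehat p_n\to0$ in both cases. ∎
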